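# A Square-Root Law for Low-Latency Anonymous Communication on Simple Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study randomized distributed OR algorithms, an abstraction of low-latency anonymous communication, against an adversary who taps each edge independently with probability $p$. Fix $0<p<1$. On every connected simple graph with $n$ nodes, $O(\sqrt{\log n})$ messages per node suffice to come within $o(1)$ bits of the least leakage that unlimited communication allows at tap rate $p+o(1)$. This is optimal in the worst case over graphs. On some graphs leakage $o(1)$ is possible, yet every randomized algorithm that sends $o(\sqrt{\log n})$ expected messages per node when idle leaks $(1-o(1))\log n$ bits. For $p$ bounded away from zero, we also find the optimal dependence on $1-p$ and on the accuracy over a wide range. The upper bound rests on a sparsification theorem for bond percolation on simple graphs.

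## 1 Introduction

An anonymous communication system conceals which of its nodes has spoken. A low-latency system cannot wait for other users to provide a crowd, so it has to pay for anonymity with extra traffic. Trade-offs of this kind are known for broad classes of mix-based protocols [7]. We ask what the price is on an arbitrary network, when the protocol is unrestricted and the adversary has unlimited computing power.

Zheng [14] proposed a model in which this question is precise. Any low-latency system lets a receiver decide whether somebody has just written to it, so it computes a distributed OR. The leakage is the information that tapped edges carry about the one node holding a 1. Zheng proved trade-offs between leakage and communication for deterministic algorithms. For randomized algorithms that paper gives a cut bound which ignores communication. It asks whether this bound is attained, and it leaves the trade-off open, explaining why Shannon-type inequalities do not settle it. In this paper we determine the randomized trade-off in the worst case over simple graphs.

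### 1.1 Modeling

**Threat Model.** As in [14], the adversary is external, passive and static. It taps each edge independently with probability $p$ and reads everything sent there. The nodes do not know which edges are tapped. We write $q=1-p$ throughout.

**Benchmark.** A poorly connected network leaks whatever its nodes do. We therefore compare an algorithm with $\Phi^*(G,p)$, the least leakage possible on the same graph with unlimited communication. We allow an additive error $\varepsilon$, and we evaluate the benchmark at the slightly larger tap rate $p+\varepsilon q$.

**Silence.** Only non-empty messages are counted. An algorithm may choose its edges at random, encode information in timing, and raise its traffic around the sender. An adversary who has seen every message crossing a cut may then be unable to tell that it has. This is the main obstacle to a lower bound.

### 1.2 Contribution

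Theorem 3.1 shows that the cut bound of [14] is attained for all tap sets at once, by a dining-cryptographers network with messages on every edge. Hence $\Phi^*$ is the entropy of the clusters of bond percolation.

Our main result, Theorem 4.5, gives the cost of approaching $\Phi^*$. Suppose that $p$ is bounded away from zero, $q\ge n^{-1/2}$ and $1/n\le\varepsilon\le 1/\log n$. Then the number of messages per node that is necessary and sufficient, in the worst case over connected simple graphs, is
$$\Theta\left(\sqrt{\frac{\log n}{q}}+\frac{\log(1/\varepsilon)}{q}\right).$$
For fixed $p$ the formula holds for all $1/n\le\varepsilon\le1/2$.

The upper bound is Theorem 3.7. Its algorithm uses messages of $O(\log n)$ bits and $O(\operatorname{diam}G)$ rounds. For fixed $p$ and $\varepsilon$, it also secures up to $b$ bits of anonymity with $O(\sqrt b)$ messages per node, however large the network is, as far as the network can provide them. Corollary 3.8 removes the shift in the tap rate for most $p$. The main tool is Theorem 3.2, which finds one sparse subgraph that serves for all monotone functions of the percolation clusters.

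The lower bounds, Theorems 4.3 and 4.4, hold for all randomized algorithms. They count only the expected traffic when nobody is sending.

**Earlier Work.** The algorithm that we run on the sparse subgraph, and its analysis for a given tap set, are essentially Chaum's [4].

The known sparsifiers relevant here have order $n\log n$ edges when failure probabilities are bounded away from one. These include the certificates of Nagamochi and Ibaraki [12] for cuts of logarithmic size, the reliable backbones of Chechik, Emek, Patt-Shamir and Peleg [5], and the recent contraction sparsifiers of Feng, Guo and Zhang [9]. They preserve connectivity in a stronger sense than we do. Theorem 3.2 gets down to $n\sqrt{\log n}$ by using simplicity, additive error and a small increase of $q$.

That simple graphs have few edges in small non-trivial cuts goes back to Kawarabayashi and Thorup [10]. The square root appears in the friendly cut sparsifiers of Abboud, Krauthgamer and Trabelsi [1]. Those are contracted graphs with $O(n\sqrt k\log^4 n)$ edges that preserve friendly cuts of size at most $k$. We need a subgraph, no logarithmic loss, and a statement about percolation. We use the differential method of Aizenman and Grimmett [2] and a sprinkling argument (compare the seeded components of [6]).

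For the lower bound, Lemma 4.1 is a form of the theorem of Alon, Gunby, He, Shmaya and Solan on identifying a deviator [3]. Lemma A.1 uses the analytic method of population recovery and trace reconstruction [8, 11, 13]. We prove both in the form needed.

## 2 Preliminaries

### 2.1 Computational Model

**Executions.** The underlying graph $G=(V,E)$ is connected and simple, has $n\ge2$ nodes, and is known to all of them. We use the synchronous $\mathsf{LOCAL}$ model. In each round, on each incident edge, a node either stays silent or sends one message from a countable set. Node $v$ starts with a bit $I(v)$ and a private string $R(v)$ of independent uniform bits. The *history* $h_e$ records what edge $e$ carries in every round and direction. An edge is *active* if it ever carries a message.

**OR Algorithms.** An algorithm $\Pi$ is an *OR algorithm* with non-empty target set $T$ if there is a $k_0$ such that, for all $I$ and $R$, every node of $T$ outputs $\bigvee_v I(v)$ by round $k_0$. Our algorithms have $T=V$, and our lower bounds hold for every $T$. The all-zero input is $I_0$. In the input $I_v$ only the *initiator* $v$ holds a 1.

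**Communication Complexity.** Let $\alpha_G(\Pi)$ be the largest number of messages in an execution. The *cover traffic* $\beta_G(\Pi,I_0)$ is the expected number of messages on input $I_0$. It is at most $\alpha_G(\Pi)$.

We use one result of [14], which follows from a cut-and-paste argument.

**Theorem 2.1** ([14, Corollary 3.3]). *Let $\Pi$ be an OR algorithm, and let the removal of $F\subseteq E$ separate $u$ from $v$. Then $(h_e:e\in F)$ never takes the same value in an execution on $I_u$ and an execution on $I_v$, whatever the two random inputs are.*

### 2.2 Threat Model and Anonymity Metric

**Definition 2.2.** Let $\boldsymbol I$ be uniform on $\{I_v:v\in V\}$. The *leakage* to a tap set $F$ is the mutual information $\Phi^\Pi_G(F)=\mathrm I(\boldsymbol I;(h_e:e\in F))$. Let $\boldsymbol F$ contain each edge independently with probability $p$, and put
$$\Phi^\Pi(G,p)=\mathrm E\,\Phi^\Pi_G(\boldsymbol F),\qquad \Phi^*(G,p)=\inf_\Pi\Phi^\Pi(G,p).$$
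The *anonymity* of $\Pi$ is $\log n-\Phi^\Pi(G,p)$.

**Percolation.** The *clusters* of an edge set $\omega$ are the components of $(V,\omega)$, and the edges of $\omega$ are *open*. The random set $G_q$ contains each edge of $G$ independently with probability $q$. Summing over the clusters $\Gamma$ of $\omega$, define
$$\mathcal H(\omega)=\sum_\Gamma\frac{|\Gamma|}{n}\log\frac n{|\Gamma|}.$$

**Conventions.** Logarithms are binary, and $\operatorname{ent}$ is the binary entropy function. The letters $c$ and $C$ denote small and large positive constants that may change between statements. In Section 3 they are absolute.

## 3 Upper Bound of Anonymity Leakage

### 3.1 Unlimited Communication

**Theorem 3.1.** *For every spanning subgraph $H$ of $G$ there is an OR algorithm $\Pi_H$ on $G$ such that, for every $F$,*
$$\Phi^{\Pi_H}_G(F)\le\mathcal H(E(H)\setminus F).$$
*It sends at most $|E(H)|+2(n-1)$ messages of $O(\log n)$ bits in $O(\operatorname{diam}G)$ rounds. Every OR algorithm has $\Phi^\Pi_G(F)\ge\mathcal H(E\setminus F)$. In particular, $\Phi^*(G,p)=\mathrm E\,\mathcal H(G_q)$.*

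*Proof.* Work modulo the least power of two exceeding $n$. Orient the edges of $H$, and send an independent uniform residue $r_e$ along each of them. Node $v$ forms $z_v$ from $I(v)$ by adding the residues it received and subtracting those it sent. The nodes sum the $z_v$ along a breadth-first tree of $G$, and the root broadcasts whether the sum is non-zero. The sum equals $\sum_vI(v)$, so the answer is correct.

Give the adversary all of $z$ and the residues on $F$. These determine its view. The untapped residues contribute a vector that is uniform among those summing to zero on each cluster of $E(H)\setminus F$. So the law of the view depends only on the cluster containing the initiator, which proves the upper bound.

Conversely, by Theorem 2.1 the view determines the initiator's cluster in $E\setminus F$. ∎

The converse is Corollary 3.4 of [14]. The formula displayed there equals $\log n-\mathcal H$, but its proof gives the bound stated here.

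### 3.2 Sparse Subgraphs for Percolation

A real function $f$ on the partitions of $V$ is *monotone* if merging two parts never decreases it. Let $M$ be the largest increase caused by one merge. Let $L_x$ be the largest increase caused by merging the singleton part $\{x\}$ with another part, and put $L=\sum_xL_x$. We write $f(\omega)$ for the value of $f$ on the clusters of $\omega$.

**Theorem 3.2.** *Let $0<q_0<1$ and $d\ge1/q_0$. Every connected simple graph $G$ has a spanning subgraph $H$ with at most $Cdn$ edges such that, for all monotone $f$ and all $q\in[q_0,1]$,*
$$\mathrm E f(H_{q'})\ge\mathrm E f(G_q)-e^{-q_0d}L-e^{-q_0d^2}nM,\qquad q'=\min\{1,(1+e^{-q_0d})q\}.$$

For example, the indicator that two given nodes are connected has $L=2$ and $M=1$. So for fixed $q_0$, one subgraph with $O(n\sqrt{\log n})$ edges loses only $o(1)$ in every two-terminal reliability, after an $o(1)$ increase of $q$.

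We will repeatedly delete a tenth of the edges. To locate them, call a simple graph a *$d$-block* if its minimum degree is at least $d$, and every bipartition with at least $d/2$ nodes on each side is crossed by at least $d^2$ edges.

**Lemma 3.3.** *A simple graph on $n$ nodes has node-disjoint induced $d$-blocks that contain all but $3dn$ of its edges.*

*Proof.* Maintain a family of disjoint node sets, starting from $\{V\}$. Discard any node with fewer than $d$ neighbors in its set. Split any set along a bipartition that violates the second condition. Stop when neither step applies.

The discards lose at most $dn$ edges. The splits form a binary tree whose leaves, at their creation, are disjoint sets of at least $d/2$ nodes. So there are at most $2n/d$ splits, and each loses fewer than $d^2$ edges. ∎

**Lemma 3.4.** *Let $P$ be a simple graph of minimum degree at least $d$, and let $\rho d\ge C$. For a node set $S$, the probability that every node of $S$ lies in a cluster of $P_\rho$ with fewer than $d/2$ nodes is at most $e^{-\rho d|S|/10}$.*

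*Proof.* Explore the clusters meeting $S$ one after another. At each step, test an untested edge that leaves the discovered part of the current cluster.

Suppose these clusters are all small and have $j\ge|S|$ nodes in total. Fewer than $j$ tests succeed. By simplicity, each of the $j$ nodes has at least $d/2$ edges leaving its cluster, so there are at least $jd/4$ tests. The probability that fewer than $j$ of the first $\lceil jd/4\rceil$ tests succeed is at most
$$2^j(1-\rho/2)^{jd/4}\le(2e^{-\rho d/8})^j.$$
Summing over $j\ge|S|$ gives the claim. ∎

Put $\gamma=1/36$. An edge $xy$ of a block $P$ is *anchored* by $\xi\subseteq E(P)$ if a single cluster of $\xi$ contains at least a fraction $1-2\gamma$ of the neighbors of $x$ in $P$, and likewise for $y$. Adding edges to $\xi$ keeps an edge anchored.

**Lemma 3.5.** *Let $P$ be a $d$-block on $n$ nodes, and let $qd\ge C$. The expected number of edges not anchored by $P_q$ is at most $ne^{-cqd^2}$.*

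*Proof.* Give the edges independent exponential times of mean one, and let $\xi_t$ consist of those with time at most $t$. Put $\lambda=q/4$. Since $1-e^{-q}\le q$, it suffices to treat $\xi_{4\lambda}$.

Call a node *good* if its cluster in $\xi_\lambda$ has at least $d/2$ nodes. Call it *poor* if more than a fraction $\gamma$ of its neighbors are not good. Let $Y$ be the total degree of the poor nodes. Lemma 3.4, applied to subsets of each neighborhood with $\rho=1-e^{-\lambda}\ge q/5$, gives
$$\mathrm EY\le\sum_x\deg(x)\,2^{\deg x}e^{-\gamma\rho d\deg(x)/10}\le ne^{-cqd^2}.\tag{1}$$

Now condition on $\xi_\lambda$. If no node is good, then $Y$ bounds the number of all edges, so assume that some node is good. For $t\ge2\lambda$, call a cluster of $\xi_t$ *main* if it contains a good node, and an *island* otherwise. Let $N_t$ be the number of main clusters, and let $Z_t$ be the number of edges joining different main clusters. Then $u(t)=\mathrm E(N_t-1)$ satisfies $u'(t)=-\mathrm EZ_t$.

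Assign each island to a main cluster as follows. An island containing a node that is not poor has at least $d/2$ edges to good nodes. It picks one of them uniformly and is assigned to the main cluster at the other end. The other islands are assigned arbitrarily. This divides the nodes into $N_t$ classes, each of size at least $d/2$. Let $X_t$ count the edges between classes. Because $P$ is a block,
$$X_t\ge d^2(N_t-1)/2.\tag{2}$$

We claim that
$$\mathrm EX_t\le Y+4\,\mathrm EZ_t.\tag{3}$$
Consider an edge $xy$ with no poor endpoint. Split the event that $x$ and $y$ are in different classes into four cases, according to which of them lie in islands. In each case, open the edges picked by those islands. Then $x$ and $y$ lie in different main clusters.

Within a case, the new configuration determines the old one and the picks. Indeed, the island of $x$ is its cluster among the nodes that are not good, and its pick is the only open edge leaving that set. Each pick has probability at most $2/d$. Opening it multiplies the probability of the configuration by $e^{t-\lambda}-1\ge\lambda\ge2/d$. So each case is at most as likely as the event that $x$ and $y$ lie in different main clusters. This proves (3).

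By (2) and (3), $u'\le-d^2u/8+Y/4$ for $t\ge2\lambda$. Hence
$$u(3\lambda)\le ne^{-\lambda d^2/8}+2Y/d^2.$$
Integrating (3) over $[3\lambda,4\lambda]$, we find a time $t$ in this interval with $\mathrm EX_t\le Y+4u(3\lambda)/\lambda$.

An edge inside a class is anchored by $\xi_t$ unless one of its endpoints is poor or has more than a fraction $\gamma$ of its neighbors in other classes. So at most $X_t+Y+2X_t/\gamma$ edges are not anchored by $\xi_t$, and no more by $\xi_{4\lambda}$. Average over $\xi_\lambda$ and use (1). The remaining factors are absorbed by decreasing $c$, since $1/\lambda\le\lambda d^2$ and $qd\ge C$. ∎

A single node is cut off with probability $e^{-\Omega(qd)}$, which is much larger than the error in Lemma 3.5. The next lemma pays for such events by increasing $q$.

**Lemma 3.6.** *Let $G$ be a simple graph with $n$ nodes and $m=Dn$ edges, where $q_0D\ge C$. Put $\delta=e^{-cq_0D}$. There is a spanning subgraph $G'$ with at most $0.9m$ edges such that, for all monotone $f$ and all $q\ge q_0$ with $(1+\delta)q<1$,*
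$$\mathrm Ef(G'_{(1+\delta)q})\ge\mathrm Ef(G_q)-\delta L-e^{-cq_0D^2}nM.$$

*Proof.* **Choice of $G'$.** Apply Lemma 3.3 with $d=\gamma D/60$. At most $\gamma m/20$ edges lie outside the blocks. Call a node *interior* if it lies in a block and at most a fraction $\gamma$ of its edges leave that block. The other nodes have total degree at most $m/10$. So at least $0.8m$ block edges have two interior endpoints.

Let $A$ contain each edge independently with probability $1/2$. Let $Q$ consist of the block edges outside $A$ whose endpoints are both interior and both have at least a third of their edges in $A$. Hoeffding's inequality gives
$$\mathrm E|Q|\ge0.4m-2me^{-d/18}\ge0.3m,$$
so $|Q|\ge0.1m$ with probability at least $0.2$.

Given $A$, let $U$ be the expected number of block edges not anchored by $q_0$-percolation on the edges of $A$ in their block. Lemma 3.5, with parameter $q_0/2$, bounds $\mathrm EU$. By Markov's inequality we can fix $A$ so that
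$$|Q|\ge0.1m,\qquad U\le10ne^{-c'q_0d^2},$$
where $c'>0$ is absolute. Put $G'=G-Q$.

**Interpolation.** For $s\in[0,1]$, form $\omega$ by opening the edges of $Q$ with probability $(1-s)q$ and those of $G'$ with probability $q_s=(1+s\delta)q$, independently. Define
$$\Delta_e=f(\omega\cup\{e\})-f(\omega\setminus\{e\}),\qquad\Sigma_Q=\sum_{e\in Q}\mathrm E\Delta_e,\qquad\Sigma'=\sum_{e\in E(G')}\mathrm E\Delta_e.$$
Then
$$\frac{d}{ds}\mathrm Ef(\omega)=\delta q\,\Sigma'-q\,\Sigma_Q.\tag{4}$$

Let $\omega^x$ be $\omega$ with all edges at $x$ closed. The *home* of $x$, if it exists, is the cluster of $\omega^x$ containing at least $11/12$ of the neighbors of $x$ in $G$. Let $\mathcal D_x$ be the event that $x$ has a home and every edge of $G'$ from $x$ to its home is closed.

Suppose that $e=xy\in Q$ is anchored by the edges of $\omega\cap A$ in its block, and that $\Delta_e>0$. Since $(1-2\gamma)(1-\gamma)\ge11/12$, one cluster of $\omega\setminus\{e\}$ contains at least $11/12$ of the neighbors of each endpoint. Since $\Delta_e>0$, it misses an endpoint, say $x$. It is then the home of $x$, and $\mathcal D_x$ holds. As $q_s\ge q_0$, we obtain
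$$\Sigma_Q\le MU+\sum_x\ \sum_{e\in Q,\,e\ni x}\mathrm E[\Delta_e\mathbf 1_{\mathcal D_x}].\tag{5}$$

**A single node.** Fix an endpoint $x$ of an edge of $Q$, with degree $k\ge d$ in $G$. Condition on a value of $\omega^x$ for which $x$ has a home $\Gamma$. Let $B$ be the set of edges from $x$ to nodes outside $\Gamma$, so that $|B|\le k/12$. At least $k/3-k/12=k/4$ edges of $G'$ join $x$ to $\Gamma$. Thus $\mathcal D_x$ has probability at most $(1-q_s)^{k/4}$, and it is independent of $Z=\omega\cap B$.

Fix an edge $e_0$ from $x$ to $\Gamma$, and put
$$g(Z)=f(\omega^x\cup Z\cup\{e_0\}),\qquad J=\sum_{e\in B}\mathrm E[g(Z\cup\{e\})-g(Z\setminus\{e\})].$$
We need three estimates.

First, $g(\varnothing)\le f(\omega^x)+L_x$. So monotonicity gives, for every edge $e$ at $x$,
$$\Delta_e\le L_x+g(Z)-g(\varnothing)+\mathbf 1\{e\in B\}\,[g(Z\cup\{e\})-g(Z\setminus\{e\})].$$

Second,
$$\mathrm Eg(Z)-g(\varnothing)\le q_s(1-q_s)^{-k/12}J.$$
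To see this, multiply all opening probabilities in $B$ by $\tau\in[0,1]$ and differentiate in $\tau$. These probabilities are at most $q_s$, and the scaled law has density at most $(1-q_s)^{-|B|}$ with respect to the original law.

Third, when $\mathcal D_x$ fails, $x$ is joined to $\Gamma$, so $\Delta_e=g(Z\cup\{e\})-g(Z\setminus\{e\})$ for $e\in B$. This happens with probability at least $1/2$. Therefore $J\le2\sum_{e\ni x}\mathrm E\Delta_e$.

Combining the three estimates, with $\kappa=e^{-q_0d/7}$,
$$\sum_{e\in Q,\,e\ni x}\mathrm E[\Delta_e\mathbf 1_{\mathcal D_x}]\le(1-q_s)^{k/6}(1+kq_s)\Big(\frac{L_x}q+J\Big)\le\frac{\kappa L_x}q+2\kappa\sum_{e\ni x}\mathrm E\Delta_e.$$
The left side vanishes when $x$ has no home, so the outer inequality also holds without conditioning.

**Conclusion.** By (5), $\Sigma_Q\le MU+\kappa L/q+4\kappa(\Sigma_Q+\Sigma')$. Since $\kappa\le1/8$,
$$\Sigma_Q\le2MU+2\kappa L/q+8\kappa\Sigma'.$$
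Choose $c$ small and $C$ large so that $\delta\ge8\kappa$ and $2U\le ne^{-cq_0D^2}$. Then (4) is at least $-\delta L-e^{-cq_0D^2}nM$. Integrate over $s$. ∎

*Proof of Theorem 3.2.* Apply Lemma 3.6 repeatedly while the current graph has more than $C_1dn$ edges, and then add a spanning tree of $G$. Call the result $H$. If $q'=1$, the claim holds because $H$ is connected.

Otherwise, let $D_0,D_1,\dots$ be the densities at which the lemma was applied, in reverse order. Then $D_j\ge C_1d(10/9)^j$. Since $q_0d\ge1$, a large absolute constant $C_1$ ensures
$$\sum_je^{-cq_0D_j}\le\tfrac12e^{-q_0d},\qquad\sum_je^{-cq_0D_j^2}\le e^{-q_0d^2}.$$
The first inequality also gives $\prod_j(1+e^{-cq_0D_j})\le1+e^{-q_0d}$. So every intermediate percolation parameter lies in $[q_0,q']$, and the inequalities of Lemma 3.6 add up to the claim. ∎

### 3.3 Limited Communication

For $b\ge1$, let $f_b(\omega)=\frac1n\sum_\Gamma|\Gamma|\min\{b,\log|\Gamma|\}$. By Theorem 3.1, $\mathrm Ef_b(G_q)$ is the optimal anonymity when each initiator is credited with at most $b$ bits.

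**Theorem 3.7.** *Let $0<q_0\le1$, $0<\varepsilon\le1/2$ and $b\ge1$. Every connected simple graph has an OR algorithm $\Pi$ with*
$$\alpha_G(\Pi)\le Cn\left(\sqrt{\frac b{q_0}}+\frac{\log(b/\varepsilon)}{q_0}\right)$$
*whose anonymity is at least $\mathrm Ef_b(G_{(1-\varepsilon)q})-\varepsilon$ at every tap rate $p\le1-q_0$. For $b=\log n$ this reads*
$$\Phi^\Pi(G,p)\le\Phi^*(G,p+\varepsilon q)+\varepsilon.$$

*Proof.* The function $f_b$ is monotone. Adding a singleton to a part of size $s$ increases $nf_b$ by at most $b+s\log(1+1/s)\le b+2$, so $L\le b+2$. In any merge, a part of size $s$ gains at most $\max\{0,s\log(2^b/s)\}\le2^b$, so $nM\le2^{b+1}$.

Apply Theorem 3.2 with $q_0/2$ in place of $q_0$, and with $d$ a large constant multiple of the expression in parentheses. Then both error terms are at most $\varepsilon/2$, and $e^{-q_0d/2}\le\varepsilon$. Since $(1-\varepsilon)q\ge q_0/2$ and $(1+\varepsilon)(1-\varepsilon)q\le q$, we get
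$$\mathrm Ef_b(H_q)\ge\mathrm Ef_b(G_{(1-\varepsilon)q})-\varepsilon.$$
By Theorem 3.1, the anonymity of $\Pi_H$ is at least the left side. ∎

**Corollary 3.8.** *Fix $p_0<1$. Every connected simple graph has an OR algorithm with $O(n\sqrt{\log n})$ messages such that $\Phi^\Pi(G,p)\le\Phi^*(G,p)+o(1)$ for all $p\in[0,p_0]$ outside a set of measure $o(1)$. Both $o(1)$ terms are uniform over graphs.*

*Proof.* Take $b=\log n$ and $\varepsilon=2^{-\sqrt{\log n}}$. The function $\Phi^*(G,\cdot)$ is non-decreasing with values in $[0,\log n]$. So the integral of $\Phi^*(G,p+\varepsilon)-\Phi^*(G,p)$ over $[0,p_0]$ is at most $\varepsilon\log n$. The integrand therefore exceeds $\sqrt\varepsilon$ on a set of measure at most $\sqrt\varepsilon\log n$. ∎

## 4 Trade-off between Anonymity and Communication Complexity

In this section $p_1\le p<1$ for a fixed $p_1>0$, and constants may depend on $p_1$. Let $\Pi$ be any OR algorithm. We stop it after round $k_0$, which increases neither its leakage nor its traffic. The adversary's *view* includes the tap set and its own coins. The mutual information between $\boldsymbol I$ and the view is $\Phi^\Pi(G,p)$.

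### 4.1 A Single Cut

Let $\varnothing\ne S\subsetneq V$, and let $w(S)$ be the expected number of active edges in the cut of $S$ on input $I_0$. A *slot* consists of a round, a cut edge and a direction. Order the slots by round, breaking ties in a fixed way. The *transcript* is the sequence of their contents.

Fix an integer $W\ge1$. The *record* of the cut lists the pairs $(e,h_e)$ for its active edges, in the order in which they became active, followed by $W$ dummy items.

The cut may be very busy when there is an initiator. Even so, the beginning of the record shows on which side the initiator lies.

**Lemma 4.1.** *Let $\delta=(1+w(S))/W$. There is a $\{0,1\}$-valued function $\sigma$ of the first $W$ items of the record such that, on every input $I_v$,*
$$\Pr(\sigma\ne\mathbf 1\{v\in S\})\le\sqrt{2\delta}.$$

*Proof.* If a dummy occurs among these items, they determine the whole transcript. Put $\sigma=1$ exactly when that transcript can arise from an initiator in $S$. By Theorem 2.1 this rule never errs. Otherwise the items determine the transcript up to and including the slot $\tau$ in which the $W$-th edge becomes active.

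What a side sends is a function of its inputs, its random strings and the earlier slots. So the event that the transcript begins with a given prefix is the intersection of an event about $R|_S$ and an event about $R|_{V\setminus S}$. Consequently, given the prefix, the law of the next slot depends only on the inputs of the side sending it. Call this law the *idle law* when those inputs are all zero. Define it arbitrarily on prefixes that the idle side produces with probability zero.

For a prefix $\pi$, let $\mu(\pi)$ be $\delta$ plus the probability of reaching $W$ active edges when $\pi$ is continued by the idle laws. By Markov's inequality, $\mu\le2\delta$ on the empty prefix. Just after $\tau$ we have $\mu\ge1$.

Each slot changes $\mu$ by a positive factor. Let $\Lambda_S$ be the product of these factors over the slots sent from $S$, up to $\tau$, or up to the end if $\tau$ does not occur. Define $\Lambda_{V\setminus S}$ in the same way. When $\tau$ occurs, $\Lambda_S\Lambda_{V\setminus S}\ge1/(2\delta)$. In that case put $\sigma=1$ exactly when $\Lambda_S\ge\Lambda_{V\setminus S}$.

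If $v\notin S$, the slots sent from $S$ follow the idle law. The partial products of $\Lambda_S$ then form a martingale, so $\mathrm E\Lambda_S=1$. An error requires $\Lambda_S\ge(2\delta)^{-1/2}$, which has probability at most $\sqrt{2\delta}$. The case $v\in S$ is symmetric. ∎

The adversary sees only a subsample of the record, but it can estimate $\sigma$ with little bias.

**Corollary 4.2.** *From its view of the cut of $S$, the adversary can compute a number $\phi_S$ with $|\phi_S|\le e^{CqW}$ such that, on every input $I_v$,*
$$\mathrm E\,\big|\,\mathrm E[\phi_S\mid\text{execution}]-\mathbf 1\{v\in S\}\,\big|\le3\sqrt{(1+w(S))/W}.$$
*For edge-disjoint cuts, these numbers are independent given the execution.*

*Proof.* The adversary lists the tapped active edges in order of activation. It then appends each dummy with probability $p$, using fresh coins for each cut. The resulting list keeps each item of the record independently with probability $p$. Apply Lemma A.1 to the function $\sigma$ of Lemma 4.1, and use $\sqrt{2\delta}+1/W\le3\sqrt\delta$. ∎

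### 4.2 Lower Bounds

**Theorem 4.3.** *On every connected graph, an OR algorithm with cover traffic at most $wn$ has $\Phi^\Pi(G,p)\ge e^{-C(1+qw)}$.*

*Proof.* At least half of the nodes have $w(\{v\})\le4w$. For such a node, apply Corollary 4.2 with $S=\{v\}$ and $W=\lceil900(1+4w)\rceil$. Let $B=e^{CqW}$ be the bound on $|\phi_S|$. The mean of $\phi_S$ is at least $0.9$ on $I_v$, and at most $0.1$ on every other $I_u$.

Let $P_v$ be the law of the view on $I_v$, and let $\bar P$ be the average of these laws. The means of $\phi_S$ under $P_v$ and $\bar P$ differ by at least $0.4$, so their total variation distance is at least $0.2/B$. By Pinsker's inequality,
$$\Phi^\Pi(G,p)=\frac1n\sum_vD(P_v\,\|\,\bar P)\ge0.04/B^2.\qquad∎$$

On a long chain of cuts these weak signals add up. For an integer $1\le K\le n/2$, let $\ell$ be the power of two with $K\le n/\ell<2K$. Divide the nodes into $\ell$ layers with sizes in $[K,2K]$, and join each pair of consecutive layers completely. Call this graph $G(n,K)$.

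**Theorem 4.4.** *Let $G=G(n,K)$.*

*a) For $0<\eta\le1/26$, an OR algorithm with cover traffic at most $wn$ has anonymity at most*
$$\operatorname{ent}(13\eta)\log n+\log K+C(1+qwK)/\eta^4.$$

*b) If $K\ge C\big(\sqrt{(\log n)/q}+(\log\log n)/q\big)$, then $\Phi^*(G,1-q/2)=o(1)$ as $n\to\infty$.*

*Proof.* a) For $1\le i<\ell$, let $S_i$ be the union of the layers after layer $i$. These cuts are edge-disjoint, so $\sum_iw(S_i)\le2wK\ell$. Apply Corollary 4.2 with $W=\lceil(1+2wK)/\eta^4\rceil$, and put $B=e^{CqW}$. By Cauchy–Schwarz, the error bounds $r_i=3\sqrt{(1+w(S_i))/W}$ satisfy
$$\sum_ir_i\le3\ell\eta^2.$$

Let $\boldsymbol j$ be the initiator's layer. Each layer has probability at most $2/\ell$. Take a power of two $s$ with $B^2/\eta^4\le s\le\ell$, and divide the layers into consecutive intervals of length $s$. Suppose the adversary is told the interval $\{a+1,\dots,a+s\}$ containing $\boldsymbol j$. It computes
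$$\hat{\boldsymbol j}=a+1+\sum_{i=a+1}^{a+s-1}\phi_{S_i}.$$
Replacing each $\phi_{S_i}$ by $\mathbf 1\{\boldsymbol j>i\}$ would give exactly $\boldsymbol j$. Given the execution, the sum has variance at most $sB^2$. Each interval has probability at most $2s/\ell$. Hence
$$\mathrm E|\hat{\boldsymbol j}-\boldsymbol j|\le\frac{2s}\ell\sum_ir_i+B\sqrt s\le7\eta^2s.$$

The adversary guesses which half of the interval contains $\boldsymbol j$ by comparing $\hat{\boldsymbol j}$ with the midpoint. It can be wrong only if $|\hat{\boldsymbol j}-\boldsymbol j|\ge\eta s$ or $\boldsymbol j$ is within $\eta s$ of the midpoint. The first event has probability at most $7\eta$. The second involves at most $3\eta s$ layers per interval, so it has probability at most $6\eta$. By Fano's inequality, the correct half has entropy at most $\operatorname{ent}(13\eta)$ given the interval and the view.

Halve the interval repeatedly, starting from $s=\ell$, for as long as $s\ge B^2/\eta^4$. The chain rule bounds the entropy of $\boldsymbol I$ given the view by
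$$\operatorname{ent}(13\eta)\log\ell+\log(B^2/\eta^4)+\log(2K).$$
This is at most the stated bound.

b) We first check that $G$ is a $(K/4)$-block. Its minimum degree is at least $K$. Take a bipartition with at least $K/8$ nodes on each side, and label each layer by a side containing at least half of it. If two consecutive labels differ, at least $K^2/4$ edges cross. Otherwise every node on the unused side has at least $K/2$ crossing edges, for a total of at least $K^2/16$.

By Lemma 3.5, with probability at least $1-1/n$ every edge is anchored by $\omega=G_{q/2}$. Since $G$ is connected, one cluster then contains more than half of the neighbors of every node. If $x$ is outside this cluster, then all edges from $x$ to the cluster of $\omega^x$ holding most of its neighbors are closed. The latter event has probability at most $e^{-qK/4}\le1/\log^2n$.

So the expected fraction $\theta$ of nodes outside the largest cluster is at most $1/n+1/\log^2n$. Theorem 3.1 and concavity give $\Phi^*\le\operatorname{ent}(\theta)+\theta\log n=o(1)$. ∎

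Fix $p$ and take $K=\Theta(\sqrt{\log n})$ as in b). Letting $\eta\to0$ slowly in a) shows that cover traffic $o(n\sqrt{\log n})$ forces leakage $(1-o(1))\log n$. On the same graph, unlimited communication gives leakage $o(1)$.

### 4.3 The Optimal Trade-off

Let $w^*(n,p,\varepsilon)$ be the least $w$ such that every connected simple graph on $n$ nodes has an OR algorithm with
$$\alpha_G(\Pi)\le wn\quad\text{and}\quad\Phi^\Pi(G,p)\le\Phi^*(G,p+\varepsilon q)+\varepsilon.$$

**Theorem 4.5.** *Let $n$ be sufficiently large, $p_1\le p\le1-n^{-1/2}$ and $1/n\le\varepsilon\le1/\log n$. Then*
$$w^*(n,p,\varepsilon)=\Theta\left(\sqrt{\frac{\log n}q}+\frac{\log(1/\varepsilon)}q\right),$$
*with constants depending only on $p_1$. For fixed $p\in(0,1)$, the same holds for $1/n\le\varepsilon\le1/2$. Both statements remain true if only the cover traffic is counted.*

*Proof.* The upper bound is Theorem 3.7 with $b=\log n$ and $q_0=q$. Its term $(\log\log n)/q$ is absorbed by the second term when $\varepsilon\le1/\log n$, and by the first term when $p$ is fixed.

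For the lower bound, note that $p+\varepsilon q\le1-q/2$. First let $G$ be complete and $\varepsilon\le1/\log n$. Since $q\ge n^{-1/2}$, the random graph $G_{q/2}$ is disconnected with probability at most $n^{-2}$. Thus $\Phi^*(G,p+\varepsilon q)\le1/n\le\varepsilon$, and the algorithm may leak at most $2\varepsilon$. Theorem 4.3 gives $w=\Omega(\log(1/\varepsilon)/q)$.

For $\varepsilon\le1/\log n$, this finishes the proof unless $\sqrt{(\log n)/q}\ge(\log\log n)/q$. So assume this inequality, which also holds for fixed $p$ and large $n$. Choose $K=\Theta(\sqrt{(\log n)/q})$ satisfying Theorem 4.4 b). Then $K=O(\log n)$, and on $G(n,K)$ the algorithm must have anonymity at least $\log n-1$. Fix $\eta$ with $\operatorname{ent}(13\eta)\le1/2$. Theorem 4.4 a) gives $qwK=\Omega(\log n)$, that is, $w=\Omega(\sqrt{(\log n)/q})$.

For fixed $p$ and $\varepsilon>1/\log n$, this last bound dominates $\log(1/\varepsilon)/q$. Both lower bounds used only the cover traffic. ∎

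## 5 Discussion

### 5.1 Tightness of the Bounds

Theorem 4.5 concerns the worst graph of a given order. For small errors the bounds also match graph by graph. Let $p\ge p_1$ and $\varepsilon\le2^{-\sqrt{\log n}}$, and suppose that $\Phi^*(G,p+\varepsilon q)\le\varepsilon$. Then, for large $n$, Theorems 3.7 and 4.3 show that leakage $2\varepsilon$ costs $\Theta(n\log(1/\varepsilon)/q)$ messages, whatever the topology. For larger errors, the optimal cost on a given graph remains open.

We do not know whether the exceptional set in Corollary 3.8 can be removed. Our bounds also need not match when $p\to0$, or when $q\to0$ and $\varepsilon$ is much larger than $1/\log n$.

### 5.2 Other Issues

**Parallel Edges.** Simplicity is necessary for the square root. The proof of Theorem 4.4 a) uses only the layer sizes and the disjointness of the cuts. It therefore applies with $K=1$ to a path, on a number of nodes that is a power of two, with $C\log n$ parallel edges per link. For fixed $p$ and large $C$, this multigraph admits leakage $o(1)$, but only at a cost of $\Omega(\log n)$ messages per node.

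**Finding the Subgraph.** The subgraph in Theorem 3.2 is fixed in advance, as the model permits. We make no claim about the time needed to find it.

**Other Adversaries.** Our adversary reads message contents. If it sees only whether a message is present, convergecast already leaks nothing with $n-1$ messages [14]. An adversary who controls random nodes leads to site percolation, which we have not treated.

## A Appendix

**Lemma A.1.** *Let $0<p_1\le p<1$, and let $\sigma$ be a $\{0,1\}$-valued function of $W$ items. There is a real function $\phi$ on finite lists with $|\phi|\le e^{CqW}$, where $C$ depends only on $p_1$, that has the following property. If a list $X=(x_1,x_2,\dots)$ has at least $W$ items, and $Y$ keeps each of them independently with probability $p$, then*
$$|\mathrm E\phi(Y)-\sigma(x_1,\dots,x_W)|\le1/W.$$

*Proof.* For any finite list $X$, define the polynomial
$$g_X(z)=\sum_{j_1<\dots<j_W}\sigma(x_{j_1},\dots,x_{j_W})\,z^{\,j_W-W}.$$
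The quantity to be estimated is $g_X(0)$. A tuple is determined by its $W$ gaps, whose sum is $j_W-W$. So for $|z|<1$,
$$|g_X(z)|\le(1-|z|)^{-W}.\tag{6}$$
A tuple survives in $Y$ with probability $p^W$. Each item in its gaps contributes a factor $z$ if it is kept and $1$ otherwise. Hence
$$\mathrm E\,g_Y(z)=p^Wg_X(q+pz).\tag{7}$$

If $q\le1/4$, put $\phi(Y)=p^{-W}g_Y(-q/p)$. This is unbiased by (7), and (6) gives $|\phi|\le(1-2q)^{-W}\le e^{4qW}$.

Now let $q>1/4$, and define
$$\psi(z)=\frac{(1+q)z}{1+qz},\qquad m(z)=q+p\psi(z)=\frac{q+z}{1+qz}.$$
Let $c_k(Y)$ be the Taylor coefficients of $p^{-W}g_Y(\psi(z))$ at zero. On $|z|=1/5$ we have $|\psi(z)|\le1/2$. So (6) and Cauchy's estimate give
$$|c_k(Y)|\le(2/p)^W5^k.$$

By (7), the numbers $\mathrm Ec_k(Y)$ are the Taylor coefficients of $g_X(m(z))$, which is analytic in the unit disc. On $|z|=\sqrt q$,
$$1-|m(z)|\ge1-\frac{q+\sqrt q}{1+q\sqrt q}=\frac{(1-q)(1-\sqrt q)}{1+q\sqrt q}\ge\frac{p^2}4.$$
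Therefore $|\mathrm Ec_k(Y)|\le(4/p^2)^Wq^{-k/2}$.

Put $\phi(Y)=\sum_{k<N}c_k(Y)(-q)^k$. Since $m(-q)=0$, the bias is at most
$$(4/p^2)^W\sum_{k\ge N}q^{k/2}\le(4/p^2)^W\,(2/p)\,e^{-pN/2}.$$
This is at most $1/W$ for some $N=O(W)$, with a constant depending only on $p_1$. Finally, $|\phi|\le(2/p)^W5^N\le e^{CqW}$, because $q>1/4$. ∎
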